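# Minimax estimation of the log-determinant of an ultrahigh dimensional precision matrix without sure screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refitted cross validation (RCV) removes the bias that spurious correlation causes in the Cholesky innovation variances, provided that no relevant predictor is missed. We determine what can be achieved without this proviso for the average log innovation variance, which is the log-determinant per coordinate. Suppose that the ordering is given, the Cholesky factor has at most $k\ge2$ off-diagonal entries in each row and column, the eigenvalues are bounded above and below, and the innovations are independent and sub-Gaussian. If $p\ge n$ and $k^3\log^4(2k)\log p/n$ is small, the minimax error is of exact order
$$\frac1n+k\Big(\frac{\log p}{n}\Big)^{3/2}.$$
No condition on signal strength is needed. In contrast, for $p\ge n^2$ the RCV estimator has worst-case bias at least of order $k\log p/n$, whatever rule selects its models of size at most $n/4$. The optimal rate is attained by a three-fold splitting procedure that involves a combinatorial search. Its second term is caused by triangles of undetectable edges.

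*JEL classification:* C13, C51

*Keywords:* Cholesky decomposition; Entropy; Minimax rate; Refitted cross validation; Spurious correlation

## 1. Introduction

The log-determinant of a precision matrix enters the Gaussian likelihood, the differential entropy, the quadratic discriminant rule and the entropy loss of covariance estimation. Under the modified Cholesky decomposition (Pourahmadi, 1999) it is, up to sign, the sum of the log error variances of $p$ regressions. When $p$ is much larger than the sample size $n$, spurious correlation biases these variances downward (Fan et al., 2012). Wang et al. (2020) proposed to remove this bias by refitted cross validation (RCV). Their theory assumes that all selected models contain the true ones with probability one. Without a lower bound on the nonzero coefficients this cannot be arranged, and the omitted predictors bias the variances upward. For a single regression with $k$ nonzero coefficients and $k$ well below $\sqrt p$, an error of order $k\log p/n$ is unavoidable (Verzelen and Gassiat, 2018). The question is whether the matrix as a whole inherits this error.

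Existing theory does not answer it. Lee et al. (2019) and Liu and Ren (2020) obtained minimax results for sparse and bandable Cholesky factors under matrix norms. Cai et al. (2015) found the minimax risk for the log-determinant when $p/n\to0$. They also showed that it cannot be estimated consistently when $p>n$, but after division by $p$ their lower bound is only $(np)^{-1/2}$. Fan et al. (2015) treated quadratic and $\ell_r$ functionals of sparse covariance matrices. Kong and Valiant (2017) and Koltchinskii (2024) studied spectral functionals without sparsity. To our knowledge, the optimal rate for the log-determinant per coordinate has not been known for a sparse Cholesky factor with unknown support and $p\gg n$.

In this paper we show that the rate is $n^{-1}+k(\log p/n)^{3/2}$. We assume a given ordering, row and column sparsity $k\ge2$, bounded eigenvalues and independent sub-Gaussian innovations. For $p\ge n$, the result covers every growth rate of $k$ and $p$ allowed in the main theorem of Wang et al. (2020). The error $k\log p/n$, which cannot be removed from one regression, can therefore be removed from their average. When $\log p\le n^{1/7}$ the optimal error is $1/n$, and neither the sparsity nor the dimension affects it. We also prove that RCV does not attain this rate when $p\ge n^2$.

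Several ingredients are classical. Correcting a plug-in estimator by a second-order U-statistic on a separate sample goes back to Bickel and Ritov (1988); see also Robins et al. (2008). Our U-statistic is the one used for covariance testing by Chen et al. (2010) and Cai and Ma (2013). The gain from pooling the rows parallels the dense regime for quadratic functionals (Collier et al., 2017). The relation between triangles and spectral sums was used for computational lower bounds by Musco et al. (2017). The new work lies in the third-order term. For the upper bound we construct a fit whose errors form few triangles, even after multiplication by the dense matrix $\Sigma$. For the lower bound we construct two random models that agree at the level of pairs of variables but have different signed triangle counts.

Section 2 describes the estimator and states the results. Section 3 discusses their scope. All proofs are in the Appendix.

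## 2. A corrected RCV estimator for the log-determinant

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent copies of $\mathbf x=(X_1,\dots,X_p)^T$, which has mean zero and covariance $\Sigma$. Write
$$\Omega=\Sigma^{-1}=L^TD^{-1}L=A^TA,\qquad A=D^{-1/2}L,$$
where $L$ is unit lower triangular and $D=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$. The vector of standardized innovations $\mathbf z=A\mathbf x$ has covariance $I$. Our target is
$$\theta=\frac1p\sum_{t=1}^p\log\sigma_t^2=-\frac1p\log\det\Omega. \tag{2.1}$$
For Gaussian data, the entropy per coordinate is $\{\theta+\log(2\pi e)\}/2$.

Fix $\epsilon_0>1$ and an integer $k\ge2$. Let $\mathcal A$ be the set of lower triangular matrices $A$ with positive diagonal such that

- each row and each column has at most $k$ nonzero off-diagonal entries, and
- the eigenvalues of $A^TA$ lie in $[\epsilon_0^{-1},\epsilon_0]$.

Put $\lambda=(\log p/n)^{1/2}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle M,M'\rangle=\mathrm{tr}(M^TM')$. The strictly lower triangular part of $M$ is $\Phi(M)$. A vector is $s$-sparse if it has at most $s$ nonzero entries.

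### 2.1. The plug-in estimator

RCV splits the sample into halves. One half selects a set of predecessors for each $X_t$. The other half gives the least squares residual sum of squares, divided by its degrees of freedom. The halves are then exchanged, and the two variance estimates are averaged to give $\hat\sigma_t^2$. The resulting estimator of (2.1) is
$$\hat\theta_{\rm RCV}=\frac1p\sum_t\log\hat\sigma_t^2 .$$

Refitting makes falsely selected predictors harmless, but it cannot restore omitted ones. Coefficients equal to a small multiple of $\lambda$ are usually missed, and $k$ of them inflate an error variance by order $k\lambda^2$. This bias has the same sign in every row, so averaging does not reduce it. However, the total effect of the omitted coefficients can be estimated without locating them.

### 2.2. The corrected estimator

For any $\hat A\in\mathcal A$, let $E=\hat A\Sigma\hat A^T-I$. Then
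$$p\theta=-2\sum_t\log\hat A_{tt}+\log\det(I+E). \tag{2.2}$$
The first two Taylor terms of $\log\det(I+E)$ have unbiased estimators from fresh data. We choose $\hat A$ so that the third term is small. Split the sample into three parts of size $m=\lfloor n/3\rfloor$, and let $S_1,S_2$ be the averages of $\mathbf x_i\mathbf x_i^T$ over the first two parts. Below, $C_1$ and $C_2$ are tuning constants.

*Step 1 (selection).* Let $\mathcal A_1$ consist of the matrices in $\mathcal A$ whose $t$th row $a^T$ satisfies, for every $t$,
$$|a^TS_1a-1|\le C_1\lambda,\qquad |v^TS_1a|\le C_1\sqrt k\,\lambda\|v\| \tag{2.3}$$
for all $2k$-sparse $v$ supported on $\{1,\dots,t-1\}$. Choose a pilot $A_0\in\mathcal A_1$.

*Step 2 (refitting).* Let $\mathcal G_0$ be the undirected graph of the nonzero off-diagonal entries of $A_0$. Put $i_0=\lceil\epsilon_0^2\log k\rceil$, $d=2i_0+1$ and
$$Q=\epsilon_0^{-1}\sum_{i=0}^{i_0}(I-\epsilon_0^{-1}A_0^TA_0)^i,\qquad P=QA_0^T,\qquad \mathcal K(M)=A_0^T\Phi(MA_0^T)A_0 .$$
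The matrices $Q$ and $P$ are polynomial approximations of $(A_0^TA_0)^{-1}$ and $A_0^{-1}$, as in Demko et al. (1984). Their $(j,l)$ entries vanish unless $j$ and $l$ are within distance $d$ in $\mathcal G_0$.

A *link set* is a nonempty set $J$ of edges on $\{1,\dots,p\}$ with maximum degree at most $16k^2$. Let $\mathcal M(J)$ be the set of positions $(t,l)$ such that, in the graph $\mathcal G_0\cup J$, both $t$ and $l$ are within distance $4d+3$ of one and the same endpoint of an edge of $J$.

Choose $\hat A\in\mathcal A_1$ so that $\hat\Sigma=(\hat A^T\hat A)^{-1}$ passes two families of tests. First, for every link set $J$, every $F\subseteq\mathcal M(J)$ and every matrix $M$ supported on $F$,
$$|\langle\mathcal K(M),S_2-\hat\Sigma\rangle|\le C_2\{\|\mathcal K(M)\|_F\sqrt w+\|\mathcal K(M)\|w\},\qquad w=\frac{|J|\log p+|F|\log^2(2k)}{n}. \tag{2.4}$$
Second, for $s\in\{1,2k\}$, all $s$-sparse $u,v$, and all $P_1\in\{I,P\}$, $P_2\in\{P,Q\}$,
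$$|\langle\mathcal K(P_1^Tuv^TP_2^T),S_2-\hat\Sigma\rangle|\le C_2\sqrt s\,\lambda\|u\|\|v\|. \tag{2.5}$$
The choices in Steps 1 and 2 may be made in any measurable way. If there is no candidate, take the identity matrix.

*Step 3 (correction).* On the third part, let $Y_i=\hat A\mathbf x_i\mathbf x_i^T\hat A^T-I$ and define
$$T_1=\frac1m\sum_i\mathrm{tr}\,Y_i,\qquad T_2=\frac1{m(m-1)}\sum_{i\ne j}\langle Y_i,Y_j\rangle,$$
$$\hat\theta=\frac1p\Big(-2\sum_t\log\hat A_{tt}+T_1-\frac12T_2\Big). \tag{2.6}$$

Step 2 is a minimum distance fit in the spirit of Yatracos (1985). An arbitrary position costs about $\log p$ to specify, whereas a position near a link set costs only about $\log^2(2k)$. The tests (2.4) thus force the fit to capture groups of edges that close many short cycles, even if no edge of the group is detectable alone.

### 2.3. Asymptotic properties

We use the following conditions.

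**(A1)** The coordinates of $\mathbf z$ are independent, and $\mathbb E\exp(z_t^2/K_0^2)\le2$ for a fixed $K_0\ge2$.

**(A2)** $A\in\mathcal A$.

**(A3)** $p\ge n\ge6$ and $k^3\log^4(2k)\log p\le c_0n$, where $c_0>0$ is a sufficiently small constant depending only on $\epsilon_0$ and $K_0$.

Condition (A1) includes the Gaussian case. Condition (A2) puts no lower bound on the nonzero coefficients. Wang et al. (2020) assume $\log p=O(n^\gamma)$ with $\gamma<1$, and sparsity $O\{(n/\log p)^{1/(3+3\alpha)}\}$ with $\alpha>0$. When $p\ge n$, these imply (A3) for large $n$.

**Theorem 1.** *There are constants $C_1,C_2,C$, depending only on $\epsilon_0$ and $K_0$, such that under (A1)–(A3),*
$$\{\mathbb E(\hat\theta-\theta)^2\}^{1/2}\le C\Big\{\frac1n+k\Big(\frac{\log p}n\Big)^{3/2}\Big\}.$$

**Theorem 2.** *Under (A3) and for Gaussian data, there is a constant $c>0$ such that every estimator $\tilde\theta$ satisfies*
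$$\sup_{A\in\mathcal A}\mathbb E|\tilde\theta-\theta|\ge c\Big\{\frac1n+k\Big(\frac{\log p}n\Big)^{3/2}\Big\}.$$

**Theorem 3.** *Suppose that (A3) holds, $p\ge n^2$, $n$ is even and the data are Gaussian. For any selection rule that keeps at most $n/4$ predecessors of each variable,*
$$\sup_{A\in\mathcal A}\mathbb E(\hat\theta_{\rm RCV}-\theta)\ge c\,\frac{k\log p}{n},$$
*where $c>0$ depends only on $\epsilon_0$.*

Theorems 1 and 2 match up to constants. The rate is $1/n$ when $k^2\log^3p\le n$, and $k(\log p/n)^{3/2}$ otherwise. It is smaller than the bound in Theorem 3 by a factor of order $\min\{k\log p,(n/\log p)^{1/2}\}$.

Theorem 1 also makes the entropy loss estimable from data. Let $\tilde\Omega$ be a positive definite estimate of bounded norm, computed from a separate sample. Its entropy loss per coordinate is
$$p^{-1}\{\mathrm{tr}(\tilde\Omega\Sigma)-\log\det\tilde\Omega\}-\theta-1 .$$
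The sample covariance estimates the first term with error $O\{(np)^{-1/2}\}$. So under (A1)–(A3), this loss can be estimated at the rate of Theorem 1.

## 3. Discussions

We have found the exact order of the error for the average log innovation variance when sure screening is not assumed. The result has three limitations.

First, the independence in (A1) is stronger than the marginal tail conditions of Wang et al. (2020), and it cannot simply be dropped. Take $\mathbf x=\xi\mathbf g$ with $\mathbf g\sim N(0,I)$ and an independent scalar $\xi\in\{1,\sqrt{\epsilon_0}\}$. The coordinates are uncorrelated and sub-Gaussian. Yet $\theta=\log\mathbb E\xi^2$ depends on a Bernoulli parameter, which cannot be estimated faster than $n^{-1/2}$.

Second, the estimator uses $k$, $\epsilon_0$ and $K_0$, and Steps 1 and 2 are combinatorial searches. Step 3 is cheap and can follow any other triangular fit. If that fit has $\|\hat A-A\|_F^2=O_P(pk\lambda^2)$ and $\|\hat A-A\|=O_P(k^{3/2}\lambda)$ with $k^{3/2}\lambda\to0$, then bounding the Taylor remainder by $\|E\|\|E\|_F^2$ gives error $O_P(n^{-1}+k^{5/2}\lambda^3)$. This is optimal for bounded $k$. We do not know whether the optimal dependence on $k$ is attainable in polynomial time.

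Third, we do not treat an unknown ordering or sparsity beyond (A3).

## Appendix

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\epsilon_0$ and $K_0$. A small $c_0$ in (A3) makes $k^{3/2}\lambda$ small and makes $n$ and $p$ large.

Let $|M|_\infty$ be the largest absolute entry of $M$, and $\|M\|_{\rm row}$ the largest Euclidean norm of a row. The Schatten 4-norm is $\|M\|_4=\|MM^T\|_F^{1/2}$. We have $\|MM'\|_{\rm row}\le\|M\|_{\rm row}\|M'\|$. By Cauchy–Schwarz,
$$\|M\|\le\sqrt s\,\|M\|_{\rm row}\quad\text{if all columns of $M$ are $s$-sparse.} \tag{A.1}$$
Under (A1) and (A2), the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) gives, for fixed $M$, $u>0$ and $i=1,2$,
$$\mathbb P\big\{|\langle M,S_i-\Sigma\rangle|>C(\|M\|_F\sqrt{u/n}+\|M\|u/n)\big\}\le2e^{-u}. \tag{A.2}$$

**Lemma A.1.** *For large enough $C_1$ and $C_2$, the following hold with probability at least $1-Cp^{-2}$. The true $A$ lies in $\mathcal A_1$, the true $\Sigma$ passes (2.4) and (2.5), and every $A'\in\mathcal A_1$ satisfies*
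$$\|A'-A\|_{\rm row}\lesssim\sqrt k\lambda,\qquad\max_t|A'_{tt}-A_{tt}|\lesssim\lambda,\qquad\|A'-A\|\lesssim k\lambda. \tag{A.3}$$

**Proof.** Let $a_t^T$ be row $t$ of $A$. Apply (A.2) with a union bound over supports and over $1/4$-nets of their unit spheres, which have at most $9^{2k}$ points. With probability at least $1-Cp^{-2}$,
$$|a_t^T(S_1-\Sigma)a_t|\lesssim\lambda,\qquad|u^T(S_1-\Sigma)v|\lesssim\sqrt k\lambda\|u\|\|v\|$$
for all $t$ and all $2k$-sparse $u,v$. Since $a_t^T\Sigma a_t=1$ and $A\Sigma=A^{-T}$ is upper triangular, it follows that $A\in\mathcal A_1$.

Write row $t$ of $A'$ as $a'=\kappa a_t+\delta$, where $\kappa=A'_{tt}/A_{tt}\in[\epsilon_0^{-1},\epsilon_0]$. The vector $\delta$ is $2k$-sparse and supported on $\{1,\dots,t-1\}$. By (2.3),
$$\|\delta\|^2\lesssim\delta^TS_1\delta=\delta^TS_1a'-\kappa\delta^TS_1a_t\lesssim\sqrt k\lambda\|\delta\|.$$
Hence $a'^TS_1a'=\kappa^2a_t^TS_1a_t+O(k\lambda^2)$, which gives $|\kappa-1|\lesssim\lambda$. Together with (A.1), this proves (A.3).

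Now condition on the first part of the sample. The same net argument shows that $\Sigma$ passes (2.5), because $\|\mathcal K(M)\|_F\lesssim\|M\|_F$ and $\|P\|,\|Q\|\lesssim1$.

For (2.4), the graph $\mathcal G_0\cup J$ has degree at most $17k^2$, and $d\lesssim\log(2k)$. So $|\mathcal M(J)|\le|J|e^{C\log^2(2k)}$. The number of pairs $(J,F)$ with $|J|=j$ and $|F|=f$ is therefore at most
$$p^{2j}\,\frac{j^f}{f!}\,e^{Cf\log^2(2k)}\le(ep^2)^je^{Cf\log^2(2k)}.$$
For each pair, the matrices $\mathcal K(M)$ form a linear space of dimension at most $f$, on which the right side of (2.4) is a norm. Its unit ball has a $1/2$-net with at most $5^f$ points. Apply (A.2) on the net with $u$ a large multiple of $nw$, and sum over $j\ge1$ and $f\ge0$. The total failure probability is at most $p^{-2}$. ∎

The next three lemmas are deterministic statements on the event of Lemma A.1. Put
$$H=\hat A-A,\qquad W=A^{-1},\qquad\Delta=\hat\Sigma-\Sigma,\qquad N=-\Phi(A_0\Delta A_0^T)A_0 .$$
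Then $\langle M,N\rangle=-\langle\mathcal K(M),\Delta\rangle$. Both $\hat\Sigma$ and $\Sigma$ pass the tests. Hence, for the matrices $M$ in (2.4), $|\langle M,N\rangle|$ is at most twice the right side of (2.4). Likewise, in the notation of (2.5),
$$|u^TP_1NP_2v|\lesssim\sqrt s\lambda\|u\|\|v\|. \tag{A.4}$$
Let $\mathcal I_t$ and $\mathcal I^j$ be the supports of row $t$ and column $j$ of $\Phi(H)$. Each has at most $2k$ elements.

**Lemma A.2.** *Let $\tau=C_3\log(2k)/\sqrt n$ for a suitable constant $C_3$. Then $H=U+V+B$, where $U$ and $V$ are restrictions of $\Phi(H)$ to disjoint sets of positions, and*
$$|V|_\infty\le\tau,\qquad\|B\|_{\rm row}\lesssim\lambda,\qquad\|U+V-N\|_{\rm row}\lesssim\lambda. \tag{A.5}$$
*Moreover, for every link set $J$,*
$$\sum_{(t,l)\in\mathcal M(J)}U_{tl}^2\lesssim|J|\lambda^2. \tag{A.6}$$

**Proof.** The matrices $\hat A\hat\Sigma$ and $A\Sigma$ are upper triangular. Therefore $Z:=\Phi(\hat A\Delta)=-\Phi(H\Sigma)$, and $\|Z\|_{\rm row}\lesssim\sqrt k\lambda$. For upper triangular $M'$ we have $\Phi\{\Phi(M)M'\}=\Phi(MM')$. As $\Sigma A^T=W$, this gives
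$$H=-\Phi(ZA^T)A+\mathrm{diag}(H_{tt}/A_{tt})A,\qquad N=-\Phi(Z_0A_0^T)A_0,$$
where $Z_0=\Phi(A_0\Delta)$. By (A.3), $\|\Delta\|$ and $\|A_0-A\|$ are $O(k\lambda)$, and
$$\|Z-Z_0\|_{\rm row}\le\|\hat A-A_0\|_{\rm row}\|\Delta\|\lesssim k^{3/2}\lambda^2 .$$
Consequently $\|H-N\|_{\rm row}\lesssim\lambda+k^{3/2}\lambda^2\lesssim\lambda$.

Put an off-diagonal entry of $H$ in $V$ if $|H_{tl}|\le\tau$. Put it in $U$ if $|H_{tl}|>\tau$ and $|H_{tl}-N_{tl}|\le|H_{tl}|/2$. The remaining entries form $B$. Each of these is diagonal or is bounded by $2|H_{tl}-N_{tl}|$, so (A.5) holds.

Let $M$ be the restriction of $U$ to $\mathcal M(J)$, and $F$ its support. By the definition of $U$, we have $\|M\|_F^2\le2\langle M,N\rangle$. The columns of $\Phi(MA_0^T)$ are $2k(k+1)$-sparse, so (A.1) gives $\|\mathcal K(M)\|\lesssim k^{3/2}\lambda\le1$. The test (2.4) now yields $\|M\|_F^2\lesssim\|M\|_F\sqrt w+w$. Thus $\|M\|_F^2\le C'w$, with $C'$ not depending on $C_3$. Since $|F|\tau^2\le\|M\|_F^2$,
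$$w\le|J|\lambda^2+\|M\|_F^2/C_3^2 .$$
Taking $C_3^2=2C'$ proves (A.6). ∎

Let $\mathcal N(\mathcal I)$ be the set of indices within distance $d$ of $\mathcal I$ in $\mathcal G_0$. Define $\omega=k\lambda^2+k^{3/2}\tau^2$. By (A3),
$$\omega\lesssim\lambda,\qquad\lambda\omega\lesssim k\lambda^3+1/n. \tag{A.7}$$

**Lemma A.3.** *There is a constant $C_4$ such that the following hold for all index sets $\mathcal I,\mathcal I'$ with at most $2k$ elements.*

*(i) $\|U_{\mathcal N(\mathcal I),\mathcal N(\mathcal I')}\|_F^2\le C_4(|\mathcal I|+|\mathcal I'|)\lambda^2$.*

*(ii) Call row $t$ heavy for $\mathcal I$ if $\|U_{t,\mathcal N(\mathcal I)}\|^2>2C_4\lambda^2$. The sum of $\|U_{t,\mathcal N(\mathcal I)}\|^2$ over heavy rows is $O(k\lambda^2)$. The same holds for $U^T$.*

*(iii) $\|Uv\|+\|U^Tv\|\lesssim\sqrt k\lambda\|v\|$ for every $2k$-sparse $v$.*

*(iv) All entries of $U$, $UP$, $UQ$, $VP$, $VQ$ and $P(N-U)Q$ are $O(\lambda)$.*

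*(v) $\|U\|_4^2\lesssim\sqrt p\,k\lambda^2$, and $\|V\|_4^2,\|B\|_4^2,\|H\|_4^2\lesssim\sqrt p\,\omega$.*

**Proof.** (i) Apply (A.6) to a star on $\mathcal I\cup\mathcal I'$, adding one vertex if this set is a singleton.

(ii) Any $2k$ heavy rows would contradict (i). So there are fewer than $2k$, and (i) bounds their sum.

(iii) Let $\mathcal I$ be the support of $v$. The heavy rows contribute $O(k\lambda^2)\|v\|^2$ to $\|Uv\|^2$. Any other row $t$ contributes at most $2C_4\lambda^2\sum_{l\in\mathcal I_t}v_l^2$, and each $l$ belongs to at most $2k$ of the sets $\mathcal I_t$. The argument for $U^T$ is the same.

(iv) For $U$, $UP$, $UQ$ and $PUQ$, use (i) with singletons and the supports of $P$ and $Q$. For $NP$, $NQ$ and $PNQ$, use (A.4) with $s=1$. The bounds for $VP$ and $VQ$ then follow from (A.5).

(v) Applying (iii) to the rows of $U$ gives $\|UU^T\|_F^2\lesssim k\lambda^2\|U\|_F^2\lesssim pk^2\lambda^4$. For $V$ and $B$, use $\|M\|_4^2\le\|M\|\|M\|_F$ with (A.1) and (A.5). The triangle inequality gives the bound for $H$. ∎

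**Lemma A.4.** *We have $|\mathrm{tr}(HWH\Sigma H^T)|\lesssim p\lambda\omega$.*

**Proof.** Define $\Psi(F_1,F_2,F_3)=\mathrm{tr}(F_1PF_2QF_3^T)$. By Hölder's inequality for Schatten norms, $|\Psi|$ is at most a constant times the Frobenius norm of any one argument times the 4-norms of the other two.

The choice of $i_0$ and (A.3) give $\|W-P\|+\|\Sigma-Q\|\lesssim k^{-1}+k\lambda\lesssim k^{-1/2}$. The trace in the lemma therefore differs from $\Psi(H,H,H)$ by $O(k^{-1/2}\|H\|_F\|H\|_4^2)=O(p\lambda\omega)$. Expand $H=U+V+B$ in each argument. Every term containing $B$ is $O(p\lambda\omega)$, because $\|B\|_F\lesssim\sqrt p\lambda$. Eight terms remain.

*Step 1: the four terms with at least two arguments $V$.* Apply (A.4) to each row of $V$, and Hölder's inequality to $U+V-N$. This gives
$$|\Psi(V,U+V,V)|\lesssim\sqrt k\lambda\|V\|_F^2+\sqrt p\lambda\|V\|_4^2\lesssim p\lambda\omega,$$
since $\|V\|_F^2\le2pk\tau^2$. Applying Lemma A.3(iii) to the columns of $V$,
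$$|\Psi(U,V,V)|+|\Psi(V,V,U)|\lesssim\|V\|_F\|U^TV\|_F\lesssim\sqrt k\lambda\|V\|_F^2\lesssim p\lambda\omega .$$

*Step 2: the terms $\Psi(U,U,U)$, $\Psi(V,U,U)$ and $\Psi(U,U,V)$.* Let $F_1,F_3\in\{U,V\}$, not both equal to $V$, and let $F_2$ be any restriction of $\Phi(H)$. Write $\mathcal S_t=\mathcal N(\mathcal I_t)\times\mathcal N(\mathcal I_t)$. We claim that
$$\Psi(F_1,F_2,F_3)^2\lesssim pk\lambda^4\sum_t\sum_{(j,l)\in\mathcal S_t}(F_2)_{jl}^2. \tag{A.8}$$
With $x=F_1P$ and $y=F_3Q$, we have $\Psi=\sum_{t,j,l}x_{tj}(F_2)_{jl}y_{tl}$. A nonzero summand has $(j,l)\in\mathcal S_t$ and $l\in\mathcal I_j$. By Cauchy–Schwarz it suffices to show
$$\sum_j\sum_tx_{tj}^2\sum_{l\in\mathcal I_j}y_{tl}^2\lesssim pk\lambda^4 .$$
Suppose $F_3=U$. Then the innermost sum is $O(\|U_{t,\mathcal N(\mathcal I_j)}\|^2)$. The pairs $(j,t)$ with $t$ not heavy for $\mathcal I_j$ contribute $O(\lambda^2\|x\|_F^2)=O(pk\lambda^4)$. The other pairs contribute $O(|x|_\infty^2\,pk\lambda^2)=O(pk\lambda^4)$, by Lemma A.3(ii) and (iv). If instead $F_1=U$, exchange $x$ and $y$ and sum over $j\in\mathcal I^l$. This proves (A.8).

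For $F_2=U$, Lemma A.3(i) bounds each inner sum in (A.8) by $O(k\lambda^2)$. So the three terms are $O(pk\lambda^3)$.

*Step 3: splitting the last term $\Psi(U,V,U)$.* Put $r=\lambda^2/\tau^2$, $\Gamma=U^TU$ and $\bar\Gamma_{jl}=\sum_t|U_{tj}U_{tl}|$. We have $2\bar\Gamma_{jl}\le\|U_{\mathcal I^j,l}\|^2+\|U_{\mathcal I^l,j}\|^2$. Lemma A.3(ii) for $U^T$ therefore gives
$$\sum_{j,l}(\bar\Gamma_{jl}-2C_4\lambda^2)_+\lesssim pk\lambda^2. \tag{A.9}$$
Let $\mathcal B=\{(j,l):\bar\Gamma_{jl}>(4C_4+r)\lambda^2\}$. Then
$$\sum_{\mathcal B}\bar\Gamma_{jl}\lesssim pk\lambda^2,\qquad|\mathcal B|\lesssim pk/r. \tag{A.10}$$

Select rows greedily. As long as some square $\mathcal S_t$ contains at least $kr$ nonzero entries of $V$ outside the squares already selected, select $t$. Since $V$ has at most $2pk$ nonzero entries, at most $2p/r$ rows are selected.

Let $V'$ be the restriction of $V$ to the union of the selected squares and the rectangles $\mathcal N(\{j\})\times\mathcal N(\{l\})$ with $(j,l)\in\mathcal B$. In every $\mathcal S_t$, the squared entries of $V-V'$ sum to at most $kr\tau^2=k\lambda^2$. Hence (A.8) gives $|\Psi(U,V-V',U)|\lesssim pk\lambda^3$.

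It remains to bound $\Psi(U,V',U)=\langle R,\Gamma\rangle$, where $R=PV'Q$. On $\mathcal B$, the matrix $R$ agrees with
$$PVQ=P(N-U)Q+P(U+V-N)Q .$$
By Lemma A.3(iv) and (v), (A.5) and (A.10),
$$\Big|\sum_{\mathcal B}R_{jl}\Gamma_{jl}\Big|\lesssim\lambda\sum_{\mathcal B}\bar\Gamma_{jl}+\sqrt p\lambda\|\Gamma\|_F\lesssim pk\lambda^3 .$$

*Step 4: the positions outside $\mathcal B$.* Let $J_1$ consist of the edges $\{t,j\}$ with $t$ selected and $j\in\mathcal I_t$, and the edges $\{j,l\}$ with $(j,l)\in\mathcal B$ and $j\ne l$. Then $|J_1|\lesssim pk/r$. Let $\mathcal C$ be the set of pairs $(j,l)$ at distance at most $4d+2$ in $\mathcal G_0\cup J_1$. The matrix $R$ is supported on $\mathcal C$. Since $\mathcal C$ is symmetric,
$$\sum_{\mathcal C}\bar\Gamma_{jl}\le\sum_t\sum_{j\in\mathcal I_t}\ \sum_{l\in\mathcal I_t:\,(j,l)\in\mathcal C}U_{tl}^2. \tag{A.11}$$

Make a second greedy selection. Whenever the innermost sum for some $(t,j)$ contains at least $r$ unmarked positions $(t,l)$, mark them and record the edge $\{t,j\}$. At most $2pk/r$ edges are recorded. Let $J$ be their union with $J_1$.

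Every edge of $J$ joins two indices at distance at most two in the graph of $\Phi(H)$, whose degree is at most $4k$. So $J$ is empty or a link set. Every marked position lies in $\mathcal M(J)$. By (A.6), the marked entries of $U$ have squared sum $O(pk\lambda^2/r)=O(pk\tau^2)$.

Each marked entry occurs at most $2k$ times in (A.11). Each innermost sum has fewer than $r$ unmarked terms, and each of these is $O(\lambda^2)$. Thus
$$\sum_{\mathcal C}\bar\Gamma_{jl}\lesssim pk^2\tau^2+pkr\lambda^2 .$$
Outside $\mathcal B$ we have
$$\bar\Gamma_{jl}^2\le2C_4\lambda^2\bar\Gamma_{jl}+(4C_4+r)\lambda^2(\bar\Gamma_{jl}-2C_4\lambda^2)_+ .$$
Combining these bounds with (A.9) and $\|R\|_F^2\lesssim pk\tau^2$ gives
$$\Big(\sum_{\mathcal C\setminus\mathcal B}R_{jl}\Gamma_{jl}\Big)^2\lesssim pk\tau^2\{pk^2\lambda^2\tau^2+(1+r)pk\lambda^4\}=p^2(k^3\lambda^2\tau^4+k^2\lambda^4\tau^2+k^2\lambda^6).$$
The right side is $O\{(p\lambda\omega)^2\}$. ∎

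**Proof of Theorem 1.** Condition on the first two parts of the sample. Then $T_1$ and $T_2$ are unbiased for $\mathrm{tr}\,E$ and $\mathrm{tr}\,E^2$. The coordinates of $\mathbf z$ are independent with bounded fourth moments, and $\|\hat AW\|\le\epsilon_0$. So $\mathrm{var}\langle M,Y_i\rangle\lesssim\|M\|_F^2$ for every $M$. In other words, the covariance operator $\mathcal V$ of $Y_i$, which acts on a space of dimension $p^2$, has bounded norm. Hence
$$\mathrm{var}\,T_1\lesssim\frac pn,\qquad\mathrm{var}\,T_2=\frac{4\,\mathrm{var}\langle E,Y_1\rangle}m+\frac{2\,\mathrm{tr}\,\mathcal V^2}{m(m-1)}\lesssim\frac pn+\frac{p^2}{n^2}.$$
As $p\ge n$, the conditional variance of $\hat\theta$ is $O(n^{-2})$.

By (2.2), the conditional bias is $-p^{-1}\{\log\det(I+E)-\mathrm{tr}\,E+\tfrac12\mathrm{tr}\,E^2\}$. The eigenvalues of $I+E$ lie in $[\epsilon_0^{-2},\epsilon_0^2]$. So the bias is always $O(1)$, and by Taylor's theorem it is $O\{p^{-1}(|\mathrm{tr}\,E^3|+\|E\|_4^4)\}$.

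Let $G=HW$, which is lower triangular with $\|G\|\lesssim1$. Then $E=G+G^T+GG^T$. Hence $\|E\|_4\lesssim\|H\|_4$ and
$$\mathrm{tr}\,E^3=2\sum_t(H_{tt}/A_{tt})^3+6\,\mathrm{tr}(HWH\Sigma H^T)+O(\|H\|_4^4).$$
On the event of Lemma A.1, Lemmas A.3(v) and A.4 bound the bias by $O(\lambda^3+\lambda\omega+\omega^2)$. By (A.7), this is $O(k\lambda^3+1/n)$. The complementary event adds $O(p^{-2})$ to the mean squared error. ∎

**Proof of Theorem 2.** We use Le Cam's method in the following form. Suppose that two priors on $\mathcal A$ give probability at least $0.9$ to $\{\theta\le\mu-\delta\}$ and $\{\theta\ge\mu+\delta\}$, respectively. Suppose also that the two marginal laws of the data are within total variation distance $1/2$. Considering the test $\{\tilde\theta\ge\mu\}$ shows that $\sup_{\mathcal A}\mathbb E|\tilde\theta-\theta|\ge0.15\,\delta$.

Let $\mathcal V_1,\mathcal V_2,\mathcal V_3$ be consecutive blocks of $q=\lfloor p/3\rfloor$ indices, and put $g=\lfloor q/8\rfloor$. The $z_t$ are independent standard normal, and $X_t=z_t$ unless stated otherwise. Let $c_1$ be a small absolute constant.

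*The term $1/n$.* Let $\rho=c_1/\sqrt n$. Choose $g$ disjoint pairs $(l,t)\in\mathcal V_1\times\mathcal V_3$ uniformly, and set $X_t=\rho X_l+(1-\rho^2)^{1/2}z_t$ for each. Then $\theta=(g/p)\log(1-\rho^2)$, whereas $\theta=0$ for $A=I$.

Switch the pairs on one at a time. Given the positions of the other pairs, the current pair is uniform over at least $q^2/4$ positions. Under the law in which it is off, the likelihood ratios for distinct positions are uncorrelated. Indeed, given a shared variable, they are independent with mean one. Each has variance $(1-\rho^2)^{-n}-1\le4c_1^2$. So one switch changes the marginal law by at most $2c_1/q$ in total variation, and all $g$ switches change it by less than $1/2$. This gives the lower bound $c/n$.

*The term $k\lambda^3$.* We may assume $k\lambda^3\ge1/n$. Together with (A3), this implies $k\le\log^2p$. Put $\rho=c_1\lambda$ and $h=\lfloor k/2\rfloor$.

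*Step 1: windmills.* For $\pi=\pm1$, let $\beta_\pi=\rho/(1+\pi\rho)$ and $v_\pi=2\rho\beta_\pi$. A windmill of type $\pi$ with $b$ blades consists of independent standard normal variables $\xi_1,\dots,\xi_b$ together with
$$\eta=\rho\sum_{i\le b}\xi_i+(1-b\rho^2)^{1/2}e_0,\qquad\zeta_i=\beta_\pi(\eta+\pi\xi_i)+(1-v_\pi)^{1/2}e_i\quad(i\le b),$$
where the $e_i$ are further independent standard normal variables. All variances equal one. For $i\ne i'$, the nonzero correlations are as follows.

| Pair | Correlation | Number of pairs |
|---|---|---|
| $(\xi_i,\eta)$ | $\rho$ | $b$ |
| $(\eta,\zeta_i)$ | $\rho$ | $b$ |
| $(\xi_i,\zeta_i)$ | $\pi\rho$ | $b$ |
| $(\xi_i,\zeta_{i'})$ | $\rho\beta_\pi$ | $b(b-1)$ |
| $(\zeta_i,\zeta_{i'})$ | $\beta_\pi^2(1+2\pi\rho)$ | $b(b-1)/2$ |

Multiply each $\xi_i$ and each $\zeta_i$ by an independent random sign. Add independent standard normal variables so that there are exactly $2h$ slots of each of the kinds $\xi$ and $\zeta$.

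Let $\alpha=(h-1)/(5h-3)<1/5$. Under the law $\nu_\pm$, take $(b,\pi)=(h,\pm1)$ with probability $1-\alpha$, and $(b,\pi)=(2h,\mp1)$ with probability $\alpha$. Since
$$(1-\alpha)h(h-1)=\alpha\,2h(2h-1),$$
the two laws give the same means to $b$, to $b(b-1)1\{\pi=1\}$ and to $b(b-1)1\{\pi=-1\}$. The table and the random signs then give a *matching property*: for any two kinds of slot and any nonzero value, the expected number of pairs with that correlation is the same under $\nu_+$ and $\nu_-$. On the other hand, the mean of $b\pi$ is $\pm h(1-3\alpha)$, and $1-3\alpha\ge2/5$.

*Step 2: the priors.* Draw $g$ windmills independently from $\nu_+$ for the first prior, and from $\nu_-$ for the second. Place their centers $\eta$ at distinct indices of $\mathcal V_2$. Place the $\xi$ slots of each windmill at distinct indices of $\mathcal V_1$, and its $\zeta$ slots at distinct indices of $\mathcal V_3$. The placement is independent of the draws, and uniform subject to no index being used by more than $h$ windmills. At most $q/4$ indices of a block can be at capacity, so such placements exist.

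Each center follows its windmill equation, with the chosen signs. For $t\in\mathcal V_3$, let $X_t$ be the sum of the signed regression terms $\beta_\pi(\eta+\pi\xi_i)$ of all blades ending at $t$, plus $\sigma_tz_t$. Here $\sigma_t^2$ is one minus the sum of the $v_\pi$ of those blades.

Each row and column of $L$ has at most $2h\le k$ nonzero off-diagonal entries. Also $\|L-I\|+\|D-I\|=O(k\rho)$, which is small. So both priors are supported on $\mathcal A$.

Since $v_\pi=2\rho^2-2\pi\rho^3+O(\rho^4)$, summing over the windmills gives
$$p\theta=-3\rho^2\sum b+2\rho^3\sum b\pi+O(pk^2\rho^4).$$
The mean of the first two terms together differs between the priors by at least $\frac85gh\rho^3$, which is of order $pk\rho^3$. Their standard deviation is $O(\sqrt p\,k\rho^2)$. Under (A3), both $k\rho$ and $(\sqrt p\rho)^{-1}$ are small. By Chebyshev's inequality, the priors are separated as required, with $\delta$ of order $k\lambda^3$.

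*Step 3: total variation.* Change the law of the windmills from $\nu_+$ to $\nu_-$ one at a time. It suffices to show that one change costs $O(p^{-6/5})$, conditionally on all other windmills and their positions. Under this conditioning, the slots of the current windmill are sampled uniformly without replacement from three pools, each of size at least $3q/4$.

Let $A_*$ be the factor of the model with the current windmill deleted, and let $\sigma_{*u}^2\ge1/2$ be its innovation variances. Replace each observation $\mathbf x$ by $A_*\mathbf x$. In the deleted model, the $p$ data columns are then independent $N(0,I_n)$ vectors. Call this law $\mathbb P_0$.

With the windmill present, $A_*\mathbf x$ is Gaussian with covariance $I+\Xi$. If $u\ne u'$ are both occupied by the windmill, $\Xi_{uu'}$ is the windmill correlation divided by $\sigma_{*u}\sigma_{*u'}$. All other entries of $\Xi$ vanish. This includes the diagonal, because a blade lowers $\sigma_t^2$ by exactly the variance $v_\pi$ of its regression term.

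Let $\Lambda_{\mathcal I}$ be the likelihood ratio, relative to $\mathbb P_0$, of the columns in $\mathcal I$. Put
$$\Lambda^{\mathcal I}=\sum_{\mathcal I'\subseteq\mathcal I}(-1)^{|\mathcal I\setminus\mathcal I'|}\Lambda_{\mathcal I'} .$$
These are the components of the Hoeffding decomposition of the full likelihood ratio (Efron and Stein, 1981). They sum to that ratio, lie in fixed mutually orthogonal subspaces of $L^2(\mathbb P_0)$, and satisfy $\mathbb E_0(\Lambda^{\mathcal I})^2\le\mathbb E_0\Lambda_{\mathcal I}^2$. We have $\Lambda^\emptyset=1$, and $\Lambda^{\mathcal I}=0$ if $|\mathcal I|=1$ or if $\mathcal I$ contains an unoccupied index.

For $|\mathcal I|=2$, the component depends only on $\mathcal I$ and the correlation placed there, and it vanishes when that correlation is zero. Slots of the same kind are placed exchangeably. By the matching property, the prior mean of $\Lambda^{\mathcal I}$ is therefore the same under $\nu_+$ and $\nu_-$.

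Now let $|\mathcal I|=s\ge3$. The probability that all of $\mathcal I$ is occupied is at most $(Ck/p)^s$. In that case $s\le2k+1$, and the table gives
$$\|\Xi_{\mathcal I,\mathcal I}\|_F^2\le C(s\rho^2+s^2\rho^4)\le C's\rho^2\le1/2,$$
with absolute constants. For small $c_1$,
$$\mathbb E_0\Lambda_{\mathcal I}^2=\det(I-\Xi_{\mathcal I,\mathcal I}^2)^{-n/2}\le\exp(n\|\Xi_{\mathcal I,\mathcal I}\|_F^2)\le p^{s/10}.$$
By orthogonality, the squared $L^2(\mathbb P_0)$ distance between the two mixture likelihood ratios is at most
$$4\sum_{s\ge3}p^s(Ck/p)^{2s}p^{s/10}=O(p^{-12/5}),$$
where we used $k\le\log^2p$. So one change costs $O(p^{-6/5})$ in total variation, and all $g$ changes cost $O(p^{-1/5})<1/2$. Combining the two lower bounds proves the theorem. ∎

**Proof of Theorem 3.** Use the blocks above, with $\rho=c_1\lambda$. Give each of $\lfloor q/2\rfloor$ fixed indices $t\in\mathcal V_3$ a list of $k$ distinct parents in $\mathcal V_1$. The lists are uniform, subject to no index having more than $k$ children. Let $X_t$ be $\rho$ times the sum of its parents, plus $z_t$. Then $A\in\mathcal A$ and $\theta=0$.

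Fix one edge into $t$ and condition on all other edges. Its parent $l$ is uniform over at least $q/3$ indices. Let $\mathbb P_l$ be the corresponding law, and $\mathbb P_0$ the law without this edge. The likelihood ratio has second moment $(1-2\rho^2)^{-n/2}\le p^{2c_1^2}$. If $\mathcal D_t$ is the set selected from either half, Cauchy–Schwarz gives
$$\mathbb P_l(l\in\mathcal D_t)\le p^{c_1^2}\,\mathbb P_0(l\in\mathcal D_t)^{1/2}.$$
Since $|\mathcal D_t|\le n/4$ and $p\ge n^2$, the average over $l$ is at most $p^{c_1^2}(n/q)^{1/2}\le1/2$. So the number $m_t$ of missed parents has mean at least $k/2$.

Given the selection, the refitted variance is distributed as $s_t^2\chi^2_f/f$ with $f\ge n/4$. Here $s_t^2$ is the population residual variance of the selected model. It is at least one in every row, and at least $1+m_t\rho^2/\epsilon_0$ in the rows with parents. Moreover $\mathbb E\log(\chi_f^2/f)\ge-2/f$. The logarithm of the average of the two variance estimates is at least the average of their logarithms. Hence the prior mean of $\hat\theta_{\rm RCV}$ is at least $c'k\lambda^2-8/n$ for some $c'>0$ depending only on $\epsilon_0$. This exceeds $c'k\lambda^2/2$ because $\log p$ is large. ∎

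## References

Bickel, P.J., Ritov, Y., 1988. Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhyā A 50, 381–393.

Cai, T.T., Liang, T., Zhou, H.H., 2015. Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. J. Multivariate Anal. 137, 161–172.

Cai, T.T., Ma, Z., 2013. Optimal hypothesis testing for high dimensional covariance matrices. Bernoulli 19, 2359–2388.

Chen, S.X., Zhang, L.-X., Zhong, P.-S., 2010. Tests for high-dimensional covariance matrices. J. Amer. Statist. Assoc. 105, 810–819.

Collier, O., Comminges, L., Tsybakov, A.B., 2017. Minimax estimation of linear and quadratic functionals on sparsity classes. Ann. Statist. 45, 923–958.

Demko, S., Moss, W.F., Smith, P.W., 1984. Decay rates for inverses of band matrices. Math. Comp. 43, 491–499.

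Efron, B., Stein, C., 1981. The jackknife estimate of variance. Ann. Statist. 9, 586–596.

Fan, J., Guo, S., Hao, N., 2012. Variance estimation using refitted cross-validation in ultrahigh dimensional regression. J. R. Stat. Soc. Ser. B 74, 37–65.

Fan, J., Rigollet, P., Wang, W., 2015. Estimation of functionals of sparse covariance matrices. Ann. Statist. 43, 2706–2737.

Koltchinskii, V., 2024. Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321.

Kong, W., Valiant, G., 2017. Spectrum estimation from samples. Ann. Statist. 45, 2218–2247.

Lee, K., Lee, J., Lin, L., 2019. Minimax posterior convergence rates and model selection consistency in high-dimensional DAG models based on sparse Cholesky factors. Ann. Statist. 47, 3413–3437.

Liu, Y., Ren, Z., 2020. Minimax estimation of large precision matrices with bandable Cholesky factor. Ann. Statist. 48, 2428–2454.

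Musco, C., Netrapalli, P., Sidford, A., Ubaru, S., Woodruff, D.P., 2017. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. arXiv:1704.04163.

Pourahmadi, M., 1999. Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation. Biometrika 86, 677–690.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2, 335–421.

Rudelson, M., Vershynin, R., 2013. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab. 18, no. 82.

Verzelen, N., Gassiat, E., 2018. Adaptive estimation of high-dimensional signal-to-noise ratios. Bernoulli 24, 3683–3710.

Wang, L., Chen, Z., Wang, C.D., Li, R., 2020. Ultrahigh dimensional precision matrix estimation via refitted cross validation. J. Econometrics 215, 118–130.

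Yatracos, Y.G., 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist. 13, 768–774.
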